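\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[noadjust]{cite}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Construction of Cyclic Cascaded CDC Schemes via Binary Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cascaded coded distributed computing (CDC) scheme, $K$ nodes evaluate $Q$ output functions of $N$ files, with every file stored at $r$ nodes and every function assigned to $s$ nodes. For integers $t\leq n$ with $3t\geq 2n$, Cheng, Luo, Cao, Ezerman, and Ling obtained a scheme with $K=N=Q=n$, $r=s=t$, and communication load $(n-t)/n$. Their proof treats five classes of receivers and works over a field whose size grows with $n$. We give a short proof that treats all receivers at once. The signals are the low-order coefficients of a binary polynomial, and decoding succeeds because a nonzero polynomial has no divisor of larger degree than its own. The proof keeps the original file placement and function assignment. It applies to all $1\leq t\leq n$ and to intermediate values of any length, and the resulting scheme uses only XOR operations. We also show briefly that the ratio of this load to the load of Li, Maddah-Ali, Yu, and Avestimehr tends to $1$ whenever $t<n$ and $t/n\to 1$.
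\end{abstract}

\section{Introduction}
The {\tt MapReduce} framework of Dean and Ghemawat \cite{dean} spreads a large computation over many nodes. Each node processes part of the data, after which the nodes exchange their partial results. This exchange can be expensive. Li, Maddah-Ali, Yu, and Avestimehr showed in \cite{li} that its cost can be lowered by storing the data redundantly and broadcasting coded messages. Their technique is known as \emph{coded distributed computing} (CDC).

\subsection{Coded Distributed Computing Scheme}
A CDC scheme runs in three phases. In the {\tt Map} phase, a node turns each file that it stores into intermediate values (IVs), one for each output function. In the {\tt Shuffle} phase, it broadcasts a message formed from these IVs. In the {\tt Reduce} phase, it recovers the IVs that it lacks and evaluates the functions assigned to it. The scheme is \emph{cascaded} when each function is assigned to more than one node.

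The designer of the {\tt Shuffle} phase must meet two requirements. Every sender must be able to form its signals from its own files, and every receiver must be able to decode. We exhibit a family of polynomials for which both requirements can be read off from degrees and divisors.

\subsection{Known Results on Cascaded Coded Distributed Computing Schemes}
The scheme in \cite{li} uses $\binom{K}{r}$ files and $\binom{K}{s}$ functions on $K$ nodes, where $r$ nodes store each file and $s$ nodes compute each function. Woolsey, Chen, and Ji in \cite{woolsey} and Jiang and Qu in \cite{jiangqu} lowered these numbers. Jiang, Wang, and Zhou used symmetric designs in \cite{jiang} to make both of them equal to $K$. Further constructions from designs are due to Cheng, Wu, Li, and Wu in \cite{mcheng} and to Cheng, Luo, Cao, Ezerman, and Ling in \cite{sharper}.

Our subject is the main theorem of \cite{source}, also by Cheng, Luo, Cao, Ezerman, and Ling. They placed $n$ files and $n$ functions on $n$ nodes in cyclic intervals of length $t$ and reached the load $(n-t)/n$ under the assumption $3t\geq 2n$. Their encoding matrix has a Vandermonde block between two triangular blocks, which calls for IVs of $T$ bits with $2^T\geq 2t-n+1$. The receivers fall into five classes, according to how their missing IVs meet these blocks. Three classes are worked out and two are handled by analogy. We know of no other proof of this theorem in the literature. Table~\ref{table1} sets it beside related results.

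For a single output function, the {\tt Shuffle} phase is an instance of data exchange with helpers, studied by Milosavljevic {\it et al.} in \cite{milos}. Li and Gastpar used maximum distance separable codes for data exchange in \cite{ligastpar}. For cyclically consecutive side information, Vaddi and Rajan built index codes with a central sender in \cite{vaddi}. Sasi, Aggarwal, and Rajan let the users themselves transmit in \cite{sasi}. For $n/2<t<n$, their code, applied to each function, gives the load $1/\lceil t/(n-t)\rceil$, which is larger than $(n-t)/n$.

The work closest to ours in technique is that of Hollmann and Tolhuizen \cite{ht} on bursts of erasures. Over every finite field, they constructed $k\times m$ matrices in which any $k$ cyclically consecutive columns are independent, both recursively and from binomial coefficients. A binary matrix fit for our purpose is implicit in their work, as Remark~\ref{rem:ht} explains. The principle behind our decoding step, counting the zeros of a polynomial with multiplicity, is classical. Vontobel and Ganesan applied it to matrices built from Pascal's triangle in \cite{udm}.

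\begin{table}[h!]
\caption{Some Cascaded CDC Schemes with $K=n$ and $r=s=t$}
\label{table1}
\renewcommand{\arraystretch}{1.3}
\centering
\begin{tabular}{c|l|c|c}
\toprule
Ref. & Conditions & $N=Q$ & Communication Load \\
\midrule
\cite{li} & $1\leq t\leq n$, suitably large $T$ & $\binom{n}{t}$ & $L_{\rm Li}$ in Lemma \ref{lem:li}\\
\cite{jiang} & a suitable symmetric design, suitably large $T$ & $n$ & $\frac{t(n-t)}{(t-1)n}$\\
\cite{source} & $2n/3\leq t\leq n$, $2^T\geq 2t-n+1$ & $n$ & $\frac{n-t}{n}$\\
\midrule
Theorem \ref{thm:main} & $1\leq t\leq n$, any $T\geq 1$ & $n$ & $\frac{n-t}{n}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
We take the file placement, the function assignment, and the choice of senders from \cite{source}. We replace the signals and the proof, with the following gains.
\begin{itemize}
\item One divisibility argument covers every receiver. It needs no determinant, no extension field, and no result from the works above.
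\item The theorem holds for all $1\leq t\leq n$, so the assumption $3t\geq 2n$ can be dropped.
\item Every signal is an XOR of whole IVs, so there is no condition on $T$.
\item The comparison with \cite{li} follows from Vandermonde's identity. It gives asymptotic optimality, in the sense used in \cite{source}, whenever $t<n$ and $t/n\to1$.
\end{itemize}

Section \ref{sec:prelims} fixes the model. Section \ref{sec:main} states the theorem and works through an example. Section \ref{sec:perform} compares the scheme with earlier ones, and Section \ref{sec:conclude} concludes. Appendix A contains the whole proof of Theorem \ref{thm:main}. Appendix B proves Lemma \ref{lem:bounds}, which is needed only for the comparison.

\section{Preliminaries}\label{sec:prelims}
For integers $a\leq b$, we write $[a,b]=\{a,a+1,\ldots,b\}$. Nodes, files, and functions are numbered from $0$.

\subsection{Cascaded Coded Distributed Computing System}
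There are $K$ nodes, $N$ files $w_0,\ldots,w_{N-1}$, and $Q$ output functions $\phi_0,\ldots,\phi_{Q-1}$ of the form
\[
\phi_q(w_0,\ldots,w_{N-1})=h_q(v_{q,0},\ldots,v_{q,N-1}).
\]
The IV $v_{q,x}\in\mathbb{F}_2^T$ depends only on the file $w_x$. A scheme assigns files and functions to the nodes and then proceeds as follows.
\begin{itemize}
\item {\tt Map} {\bf Phase}. Each node computes $v_{q,x}$ for all $q$ and for all files $w_x$ that it stores.
\item {\tt Shuffle} {\bf Phase}. Node $c$ broadcasts, without error, a message of $\ell_c$ bits that depends only on the IVs it has computed.
\item {\tt Reduce} {\bf Phase}. For each function $\phi_q$ assigned to it, a node determines $v_{q,0},\ldots,v_{q,N-1}$ from the messages and its own IVs, and applies $h_q$.
\end{itemize}
The \emph{computation load} $r$ is the average number of nodes that store a file. Each function is assigned to $s$ nodes. The \emph{communication load} is
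\[
L=\frac{\ell_0+\cdots+\ell_{K-1}}{QNT}.
\]
The usual benchmark for $L$ is the following. We use it only in Section \ref{sec:perform}.

\begin{lem}[\cite{li}]\label{lem:li}
Let $r,s\in[1,K]$. For suitably large $T$, there is a CDC scheme with $N=\binom{K}{r}$, $Q=\binom{K}{s}$, and communication load
\[
L_{\rm Li}=\sum_{\ell=\max\{r+1,s\}}^{\min\{r+s,K\}}
\frac{\binom{K-r}{K-\ell}\binom{r}{\ell-s}}{\binom{K}{s}}\,\frac{\ell-r}{\ell-1}.
\]
\end{lem}
As in \cite{source}, a family of schemes is called \emph{asymptotically optimal} if $L/L_{\rm Li}$ tends to $1$ along the family.

\subsection{Structures from Combinatorial Designs}
Only one design is needed, the one used in \cite{source}.
\begin{defn}
Let $1\leq t\leq n$. The cyclic design on the points $[0,n-1]$ has the $n$ blocks
\[
\mathcal{B}_c=\{c,c+1,\ldots,c+t-1\}\bmod n,\qquad c\in[0,n-1].
\]
\end{defn}
Every block has $t$ points, and the point $x$ lies in the $t$ blocks with indices $x-t+1,\ldots,x$ modulo $n$. The blocks therefore form a $1$-design.

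\section{Main Result}\label{sec:main}
The case $3t\geq 2n$ of the next theorem contains the main result \cite[Theorem 2]{source}.

\begin{thm}\label{thm:main}
Let $n$, $t$, and $T$ be positive integers with $t\leq n$. There is a CDC scheme with $K=N=Q=n$ and IVs of $T$ bits that has the following properties.
\begin{itemize}
\item Each function is assigned to $s=t$ nodes, and each node computes $t$ functions.
\item Each file is stored at $r=t$ nodes, and each node stores $t$ files.
\item Each node broadcasts $n-t$ signals, each an XOR of IVs. The communication load is $L=\frac{n-t}{n}$.
\end{itemize}
\end{thm}

The proof is in Appendix A. It uses the binary polynomials
\[
1,\quad 1+z,\quad (1+z)^2,\quad\ldots,\quad (1+z)^{t-1},\quad z(1+z)^{t-1},\quad z^2(1+z)^{t-1},\quad\ldots,
\]
which we call $p_0,p_1,p_2,\ldots$. The IVs of one function serve as weights on these polynomials, and the signals are the lowest $n-t$ coefficients of the weighted sum. We illustrate this with parameters that violate $3t\geq2n$.

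\begin{example}
Let $n=7$ and $t=4$. Node $c$ stores $w_x$ and computes $\phi_x$ for $x\in\mathcal{B}_c$. Consider $\phi_6$, which is assigned to the nodes $3,4,5,6$, and write $u_x=v_{6,x}$. Modulo $z^3$, the polynomials $p_0,\ldots,p_5$ are
\[
1,\qquad 1+z,\qquad 1+z^2,\qquad 1+z+z^2,\qquad z+z^2,\qquad z^2.
\]
The nodes $0$, $1$, and $2$ send the coefficients of $1$, $z$, and $z^2$ in $\sum_{x=0}^{5}u_xp_x$, namely
\[
X_0=u_0+u_1+u_2+u_3,\qquad X_1=u_1+u_3+u_4,\qquad X_2=u_2+u_3+u_4+u_5.
\]
A receiver removes the IVs it knows from $X_j$ and calls the remainder $Y_j$. Table \ref{table2} shows how it then decodes. The other six functions are served by cyclic shifts of these signals, so $L=\frac{7\cdot3}{7\cdot7}=\frac37$.
\end{example}

\begin{table}[h!]
\caption{Decoding the IVs of $\phi_6$ when $n=7$ and $t=4$}
\label{table2}
\renewcommand{\arraystretch}{1.2}
\centering
\begin{tabular}{c|ccc|lll}
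\toprule
Node & $Y_0$ & $Y_1$ & $Y_2$ & \multicolumn{3}{c}{Recovered IVs}\\
\midrule
$3$ & $u_0+u_1+u_2$ & $u_1$ & $u_2$ & $u_0=Y_0+Y_1+Y_2$ & $u_1=Y_1$ & $u_2=Y_2$\\
$4$ & $u_1+u_2+u_3$ & $u_1+u_3$ & $u_2+u_3$ & $u_1=Y_0+Y_2$ & $u_2=Y_0+Y_1$ & $u_3=Y_0+Y_1+Y_2$\\
$5$ & $u_2+u_3$ & $u_3+u_4$ & $u_2+u_3+u_4$ & $u_2=Y_1+Y_2$ & $u_3=Y_0+Y_1+Y_2$ & $u_4=Y_0+Y_2$\\
$6$ & $u_3$ & $u_3+u_4$ & $u_3+u_4+u_5$ & $u_3=Y_0$ & $u_4=Y_0+Y_1$ & $u_5=Y_1+Y_2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Comparative Performance}\label{sec:perform}
Wherever the scheme of \cite{source} is defined, ours has the same placement, the same assignment, and the same number of bits sent by each node. For $n=6$ and $t=4$, our signals are those of \cite[Example 1]{source} with the free coefficient $a_1$ set to $0$.

In \cite{source}, asymptotic optimality is derived for the families $t=p^w$ and $n=p^w+\sum_i p^{v_i}$, with fixed exponents $v_i\leq\lfloor w/2\rfloor$ and $p\to\infty$, from a separate estimate of binomial sums. The following bounds, proved in Appendix B, give a shorter route.

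\begin{lem}\label{lem:bounds}
If $K=n$ and $r=s=t$ with $1\leq t<n$, then
\[
\frac{t(n-t)}{n(n-1)}\leq L_{\rm Li}\leq\frac{n-t}{n-1}.
\]
\end{lem}

For $t<n$, the load $L=(n-t)/n$ of Theorem \ref{thm:main} thus satisfies
\[
\frac{n-1}{n}\leq\frac{L}{L_{\rm Li}}\leq\frac{n-1}{t}.
\]
If $t<n$ and $t/n\to1$, then $n\to\infty$ and both bounds tend to $1$. Every such family is asymptotically optimal, including those of \cite{source}. We make no optimality claim when $t/n$ stays away from $1$.

\begin{remark}\label{rem:ht}
The results of Hollmann and Tolhuizen lead to another binary scheme with the same load. Let $d=n-t\geq1$. By \cite[Theorem 2.6 or Theorem 4.8]{ht}, there is a binary $d\times(n-1)$ matrix in which any $d$ cyclically consecutive columns are independent. By \cite[Lemma 3.1]{ht}, its row space has a basis whose $j$-th vector is supported on $[j,j+t-1]$, for $j\in[0,d-1]$. This basis can serve as the encoder. That route requires an existence theorem and then a change of basis. The polynomials $p_x$ give the required supports from the start, and the independence takes only a few lines to check.
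\end{remark}

\section{Concluding Remarks}\label{sec:conclude}
We have reproved the main theorem of \cite{source} by encoding with the polynomials $p_x$. Their degrees and their factors $z$ confine each signal to the files of its sender. Their degrees and their factors $1+z$ let each receiver decode. Neither fact depends on the ratio $t/n$ or on the size of the field, which is why the case distinction and the conditions $3t\geq2n$ and $2^T\geq2t-n+1$ disappear.

\section*{Appendix A}
\centerline{Proof of Theorem \ref{thm:main}}
\smallskip
Let node $c$ store $w_x$ and compute $\phi_x$ for every $x\in\mathcal{B}_c$. This gives the first two properties. Put $d=n-t$. If $d=0$, then nothing has to be sent, so let $d\geq1$.

The assignment is invariant under adding $1$ modulo $n$ to all labels. It therefore suffices to serve the function $\phi_{n-1}$ with one signal from each of the nodes $0,\ldots,d-1$. We treat the $T$ bit positions separately and identically, so we may take $u_x:=v_{n-1,x}$ to be in $\mathbb{F}_2$. The nodes are of two kinds.
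\begin{itemize}
\item Node $j$, for $j\in[0,d-1]$, does not compute $\phi_{n-1}$. It knows $u_x$ for $x\in[j,j+t-1]$.
\item Node $a+d$, for $a\in[0,t-1]$, computes $\phi_{n-1}$. It knows every $u_x$ except those with $x\in[a,a+d-1]\subseteq[0,n-2]$.
\end{itemize}

\textbf{Encoding.} In $\mathbb{F}_2[z]$, define
\[
p_x=\begin{cases}(1+z)^x, & 0\leq x\leq t-1,\\ z^{x-t+1}(1+z)^{t-1}, & x\geq t,\end{cases}
\qquad\text{and}\qquad F=\sum_{x=0}^{n-2}u_x\,p_x.
\]
Node $j\in[0,d-1]$ broadcasts the coefficient of $z^j$ in $F$. The polynomial $p_x$ has degree $x$ and no term of degree below $x-t+1$. Hence this coefficient involves only the $u_x$ with $j\leq x\leq j+t-1$, which node $j$ knows.

\textbf{Decoding.} Node $a+d$ subtracts the terms that it knows and obtains the coefficients of $1,z,\ldots,z^{d-1}$ in
\[
G=\sum_{x=a}^{a+d-1}u_x\,p_x.
\]
These coefficients are linear in the missing values $u_a,\ldots,u_{a+d-1}$. To see that they determine those values, suppose that they all vanish, that is, $z^d$ divides $G$. Since $a\leq t-1$, the polynomial $(1+z)^a$ divides every $p_x$ with $x\geq a$, and so it divides $G$. As $z$ and $1+z$ are coprime,
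\[
z^d(1+z)^a \text{ divides } G,\qquad\text{whereas}\qquad \deg G<a+d.
\]
Thus $G=0$. The $p_x$ have distinct degrees, so $u_a=\cdots=u_{a+d-1}=0$. The linear map is injective, and node $a+d$ recovers all of its missing values.

Over the $n$ cyclic shifts, each node broadcasts $d$ signals of $T$ bits, each an XOR of IVs. Therefore
\[
L=\frac{n\,d\,T}{n\cdot n\cdot T}=\frac{n-t}{n},
\]
which proves the theorem. \qed

\section*{Appendix B}
\centerline{Proof of Lemma \ref{lem:bounds}}
\smallskip
Put $d=n-t$ and $\pi_i=\binom{t}{i}\binom{d}{d-i}\big/\binom{n}{d}$ for $i\in[0,d]$. Substituting $\ell=t+i$ in Lemma \ref{lem:li} gives
\[
L_{\rm Li}=\sum_{i=1}^{d}\pi_i\,\frac{i}{t+i-1}.
\]
By Vandermonde's identity and $i\binom{t}{i}=t\binom{t-1}{i-1}$, we have
\[
\sum_{i=0}^{d}\pi_i=1\qquad\text{and}\qquad
\sum_{i=1}^{d}i\,\pi_i=\frac{t\binom{n-1}{d-1}}{\binom{n}{d}}=\frac{td}{n}.
\]
For $i\in[1,d]$,
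\[
\frac{i}{n-1}\leq\frac{i}{t+i-1}\leq\frac{d}{n-1},
\]
where the second inequality is equivalent to $i(t-1)\leq d(t-1)$. Multiplying by $\pi_i$ and summing over $i\in[1,d]$ yields both bounds. \qed

\end{document}
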